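# ON THE SINGULAR VALUES AND THE OPTIMAL ORTHOGONAL APPROXIMATION OF GAUSSIAN TENSORS OF HIGH ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every tensor has an optimal approximation by $r$ completely orthogonal rank-1 terms, for any $r$ not exceeding its smallest dimension. For a matrix, the weights of these terms are the leading singular values. We determine the weights for a $d\times\cdots\times d$ tensor with independent standard Gaussian entries, when $d\to\infty$, $r/d\to\alpha\in(0,1]$, and the order $N$ is fixed and sufficiently large in terms of $\alpha$. In this regime the quarter-circle law of the matrix case is replaced by a point mass: all but a vanishing fraction of the weights are asymptotic to $\theta\sqrt d$. The constant $\theta$ is given exactly by an equilibrium problem on the half-line. The resulting formula for the optimal value is an upper bound for every $N\ge4$. For sufficiently high orders it also follows that optimal approximations at two different proportional ranks have almost no terms in common.

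**Key words.** multilinear algebra, singular value decomposition, orthogonal approximation, random tensor, Wills functional

**AMS subject classifications.** 15A69, 15A18, 60B20, 60G15

## 1. Introduction.

A tensor of order $N\ge3$ seldom has a singular value decomposition (SVD). Chen and Saad [5] proposed to use in its place the best approximation by $r$ rank-1 terms whose factors are orthonormal in every mode. They showed that this approximation always exists, and that at the largest admissible rank it gives the decomposition with the most diagonal core. Its weights $\sigma_1,\dots,\sigma_r$ are thus natural singular values for an arbitrary tensor.

Much of the later work is algorithmic. It includes convergence results for alternating polar decompositions [22, 10] and approximation algorithms with worst-case guarantees [24]. These results do not tell how much of a typical tensor the global optimum captures, or what its singular values look like. For a Gaussian matrix, both questions are answered by the quarter-circle law [12].

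For Gaussian tensors, exact answers are known when $r=1$. The optimal weight is then the ground state energy of a spherical spin glass; see [2, 18] for the symmetric case and [6, 3, 17] for the nonsymmetric case. Limit laws have also been studied for other notions of spectrum, based on resolvents [8] or unfoldings [19]. When $r$ is proportional to $d$, the problem has on the order of $d^2$ unknowns and as many constraints. Orthogonality then affects the leading term of the answer, and the rank-1 results no longer determine it.

We obtain three results, all for cubical tensors with independent standard Gaussian entries and $r/d\to\alpha\in(0,1]$.

1. For every $N\ge4$, the optimal value of $\sum_i\sigma_i^2$ is at most $(\theta^2+o(1))rd$, with an explicit constant $\theta=\theta(N,\alpha)$ (Theorem 4.2). For every fixed $N\ge N_0(\alpha)$, this bound is attained (Theorem 6.1).

2. For $N\ge N_0(\alpha)$, the empirical distribution of the numbers $|\sigma_i|/\sqrt d$ converges to the point mass at $\theta$. This holds for every asymptotically optimal approximation (Theorem 6.1).

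3. Given two different proportional ranks, and a sufficiently high order, the two optimal approximations share only $o(d)$ terms. Truncating the longer one loses a fixed fraction of the optimal value (Corollary 6.2). This is a quantitative counterpart of the generic failure of the Eckart–Young property, studied for the tensor rank in [20].

We do not compute $N_0(\alpha)$, and we make no claim of equality for small orders such as three and four.

The proof compares the tensor problem with $N$ independent matrix problems. The map from side-matrices to tensors is a contraction, which gives an upper bound by a theorem of Mourtada [15]. Related comparisons for $r=1$ appear in [17]. A concavity argument shows that this bound favors equal weights. The same map is also a local isometry, so Weyl's tube argument [23, 1] evaluates the mean number of critical points without any spectral computation for the Hessian. Finally, we show that a typical critical point just above the predicted level is a global maximum. This last strategy is taken from the work of Huang and Sellke [11] on the sphere.

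## 2. Preliminaries.

**2.1. Orthogonal approximations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm of a matrix, and $\|\cdot\|_*$ for its nuclear norm. Let
$$\Omega_1=\{U\in\mathbb R^{d\times r}:U^TU=I\},\qquad \Omega=\Omega_1^N,$$
with the induced Riemannian metrics. For $U=(U^{(1)},\dots,U^{(N)})\in\Omega$ and $s\in\mathbb R^r$, put
$$\mathcal U_i=u_i^{(1)}\otimes\cdots\otimes u_i^{(N)},\qquad \mathcal T_s(U)=\sum_{i=1}^r s_i\,\mathcal U_i,\qquad \mathcal T(U)=\sum_{i=1}^r\mathcal U_i,$$
where $u_i^{(n)}$ is the $i$-th column of $U^{(n)}$. Given a tensor $\mathcal A$, define
$$\sigma_i(U)=\langle\mathcal A,\mathcal U_i\rangle,\qquad E(U)=\sum_i\sigma_i(U)^2,\qquad H(U)=\sum_i\sigma_i(U).$$
Minimizing $|\mathcal A-\mathcal T_s(U)|$ amounts to maximizing $E$ and taking $s=\sigma(U)$ [5]. The function $H$ is the trace objective of [13]. Both objectives are invariant under the group $\Gamma$ generated by simultaneous column permutations and by sign changes of the same column in two modes.

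Throughout, $r\le d$ and $r/d\to\alpha\in(0,1]$. We set
$$\beta=1-\alpha/2,\qquad m=x\sqrt d,$$
where $x>0$ is a parameter. Positive constants $c,C$ depend only on $\alpha$. The symbols $o$ and $O$, and the phrase "with high probability", refer to $d\to\infty$ with $N,\alpha,x$ fixed. For example, $\log|\Gamma|=O(d\log d)$. The letter $\varepsilon$ stands for a quantity that depends only on $N$ and $\alpha$ and tends to zero as $N\to\infty$. The values of $c,C,\varepsilon$ may change between occurrences.

**2.2. The Wills functional.** Let $g$ be a standard Gaussian vector in $\mathbb R^D$. The *Wills functional* [21, 15] of a nonempty bounded set $K\subset\mathbb R^D$ is
$$W(K)=\mathbb E\exp\sup_{y\in K}\Big(\langle g,y\rangle-\tfrac12|y|^2\Big)=(2\pi)^{-D/2}\int e^{-\operatorname{dist}(z,K)^2/2}\,dz .$$
It is multiplicative on Cartesian products. By Markov's inequality, with probability at least $1-e^{-t}$,
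$$\sup_{y\in K}\Big(\langle g,y\rangle-\tfrac12|y|^2\Big)\le\log W(K)+t. \tag{2.1}$$

THEOREM 2.1 (Mourtada [15]). *If $f$ is a 1-Lipschitz map from $K$ to a Euclidean space, then $W(f(K))\le W(K)$.*

Two further standard facts are needed. First, suppose that $K$ lies in the unit ball and is an $L$-Lipschitz image of a subset of a ball of radius one in $\mathbb R^{D'}$. The Sudakov–Fernique inequality and Gaussian concentration [1] give, with probability at least $1-e^{-t^2/2}$,
$$\sup_{y\in K}\langle g,y\rangle\le L\sqrt{D'}+t. \tag{2.2}$$

Second, call a probability density *strongly log-concave* if it is $e^{-|z|^2/2}$ times a log-concave function. Such a law is a 1-Lipschitz image of the standard Gaussian law [4]. Hence a 1-Lipschitz function $f$ has variance at most one. If also $\mathbb P(f\le0)\ge1/2$, then $\mathbb P(f\ge t)\le e^{-t^2/2}$ for $t>0$.

**2.3. Gaussian measures weighted by a determinant.** The following lemma uses the familiar representation of a tilted Gaussian law by a bounded drift; compare [7].

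LEMMA 2.2. *There is an absolute constant $C_0$ with the following property. Let $K$ be an affine map from $\mathbb R^D$ to symmetric matrices, with linear part $K'$, and let*
$$\mathfrak B=\{b:|\langle b,z\rangle|\le C_0\|K'(z)\|_*\text{ for all }z\}.$$
*Suppose that, with probability at least $1-\eta\ge3/4$, we have $K(g+b)\succeq I/2$ for all $b\in\mathfrak B$. Then*
$$\mathbb E\det K(g)\ge(1-2\eta)\,\mathbb E|\det K(g)|.$$
*Moreover, the Gaussian law reweighted by $|\det K|$ is within $2\eta$ in total variation of the law of $g+b$, for some random $b\in\mathfrak B$ that may depend on $g$.*

*Proof.* Fix a smooth function $h$ with bounded first and second derivatives, such that $h(t)\ge\log|t|$ everywhere and $h(t)=\log t$ for $t\ge1/2$. Let $C_0=\sup|h'|$ and $F=\operatorname{tr}h(K)$. Then $\nabla F$ is Lipschitz and takes values in the compact convex set $\mathfrak B$.

The Gaussian law reweighted by $e^F$ is stationary for the diffusion $dZ_t=(\nabla F(Z_t)-Z_t)\,dt+\sqrt2\,dB_t$. The stationary solution satisfies
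$$Z_0=\sqrt2\int_{-\infty}^0e^t\,dB_t+\int_{-\infty}^0e^t\,\nabla F(Z_t)\,dt=g+b,\qquad b\in\mathfrak B .$$
Under this law, $\det K=e^F$ with probability at least $1-\eta$. Since $|\det K|\le e^F$ everywhere, both claims follow. □

## 3. The matrix problem.

For $s\in\mathbb R^r$, let $S=\operatorname{diag}(s)$, $p_i=s_i^2$ and $P=S^2$. Define
$$w(s)=W(\{US:U\in\Omega_1\})=\mathbb E\exp\Big(\|GS\|_*-\tfrac12|s|^2\Big),$$
where $G$ is a standard Gaussian $d\times r$ matrix. We abbreviate $w(m,\dots,m)$ to $w_m$. Let $\bar w$ be the same function with $d+1$ rows in place of $d$.

LEMMA 3.1. *The function $\log\bar w$ is symmetric and concave in $(p_1,\dots,p_r)$. Furthermore, $w\le\bar w$, and $\log\bar w(s)\le\log w(s)+O(d)$ when $\max_i|s_i|=O(\sqrt d)$.*

*Proof.* For $Z\in\mathbb R^{(d+1)\times r}$ and $Q=Z^TZ$, the squared distance from $Z$ to the set $\{US\}$ is
$$\operatorname{tr}Q+\operatorname{tr}P-2\operatorname{tr}(SQS)^{1/2}=\operatorname{tr}Q+\operatorname{tr}P-\inf_{Y\succ0}\operatorname{tr}(YP+Y^{-1}Q).$$
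This is jointly convex in $(Q,P)$. The map $Z\mapsto Q$ sends Lebesgue measure to a multiple of $(\det Q)^{(d-r)/2}\,dQ$ on the positive definite cone, and this density is log-concave. Marginals of log-concave functions are log-concave [16], which proves concavity. Symmetry is clear.

Appending a row $g^T$ to $G$ increases $\|GS\|_*$ by an amount between $0$ and $|Sg|$. Gaussian concentration gives $\log\mathbb Ee^{|Sg|}\le|s|+\frac12\max_is_i^2$, and the remaining claims follow. □

**3.1. The limiting constant.** Define
$$J(x)=\sup_\mu\Big\{\frac\alpha2\iint\log|t^2-u^2|\,d\mu(t)\,d\mu(u)+\int\Big((1-\alpha)\log t-\frac{(t-x)^2}2\Big)d\mu(t)\Big\},$$
where $\mu$ ranges over compactly supported probability measures on $(0,\infty)$. The singular values of $G/\sqrt d$ have joint density proportional to
$$\prod_{i<j}|t_i^2-t_j^2|\ \prod_it_i^{d-r}e^{-dt_i^2/2}.$$
The standard asymptotics of such integrals [9, Section 5.5] give
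$$\frac1{rd}\log w_m\longrightarrow\psi(x):=J(x)-J(0).$$
The constant in our results is
$$\theta(N,\alpha)=\inf_{x>0}\frac{\Phi(x)}x,\qquad \Phi(x)=\frac{x^2}2+N\psi(x). \tag{3.1}$$

LEMMA 3.2. *The function $\psi$ is concave in $x^2$. For large $N$, the infimum in* (3.1) *is attained at a largest point $x_*$, and both $x_*^2$ and $\theta^2$ are of the form $(1+\varepsilon)\beta N\log N$.*

*Proof.* Concavity follows from Lemma 3.1. The function $\psi$ is nondecreasing by Theorem 2.1. Since $\mathbb E\|G\|_*\ge cr\sqrt d$, Jensen's inequality gives $\psi(x)\ge cx-x^2/2$. Hence $\psi(x)\ge c\min(x,1)$.

Next, $|\psi(x)-\beta\log(1+x)|\le C$. For the lower bound, take $\mu$ uniform on $[x+1,x+2]$. For the upper bound, use
$$\log t\le\log(1+x)+|t-x|,\qquad \log|t^2-u^2|\le\log(2+2x)+2|t-x|+2|u-x| .$$

It follows that $\theta\le C\sqrt{N\log N}$, and that the minimization can be restricted to $c\sqrt{N/\log N}\le x\le C\sqrt{N\log N}$. On this interval $\psi(x)/\log N\to\beta/2$ uniformly as $N\to\infty$. Minimizing $x/2+\beta N\log N/(2x)$ gives the result. □

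**3.2. Unequal weights.** The tangent space of $\Omega_1$ at $I_{d\times r}$ consists of the $d\times r$ matrices whose top square block is skew-symmetric. For a symmetric $r\times r$ matrix $M$, let $L_M$ be the symmetric operator on this space defined by
$$\langle X,L_MX\rangle=\operatorname{tr}(MX^TX).$$
If $M$ has eigenvalues $\mu_i$, then $L_M$ has the eigenvalues $(\mu_i+\mu_j)/2$ for $i<j$, together with $d-r$ copies of each $\mu_i$. In particular,
$$L_I=I,\qquad\|L_M\|\le\|M\|,\qquad\|L_M\|_*\le d\,\|M\|_* . \tag{3.2}$$
The polar coordinates $(V,M)\mapsto VM$ have Jacobian $\det L_M$.

Suppose that all $s_i>0$. In the distance integral for $w(s)$, write the variable as $VMS^{-1}$. Its squared distance to the set $\{US\}$ is $\sum_{i,j}(M-P)_{ij}^2/p_j$. Now substitute $M=P+a(P)\circ Z$, where $\circ$ is the entrywise product and
$$a(P)_{ij}=\sqrt{2p_ip_j/(p_i+p_j)} .$$
These linear substitutions contribute the factor $(\det S)^{-d}\prod_{i\le j}a(P)_{ij}=(\det L_P)^{-1/2}$. Therefore
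$$w(s)=v\,(\det L_P)^{-1/2}\ \mathbb E\big[\det L_M\,\mathbf 1_{M\succ0}\big],\qquad v=\frac{\operatorname{vol}\Omega_1}{(2\pi)^{\dim\Omega_1/2}}, \tag{3.3}$$
where $Z$ is standard Gaussian in the space of symmetric matrices with the Frobenius inner product.

We measure how far a nonzero vector $s$ is from having equal moduli by
$$\delta(s)=\frac1r\sum_i\Big|\frac{rs_i^2}{|s|^2}-1\Big|\in[0,2].$$

PROPOSITION 3.3. *There is $x_0=x_0(\alpha)$ such that the following hold for $x\ge x_0$.*

(i) *We have $w_m=(1+o(1))\,v\,\mathbb E\det(mI+L_Z)$. Under the probability density proportional to $\det L_M\,e^{-|M-mI|^2/2}\mathbf 1_{M\succ0}$, we have $M\succeq mI/2$ with high probability.*

(ii) *Uniformly over $|s|^2=rm^2$,*
$$\log w(s)\le\log w_m-c\,d^2\delta(s)^2+O(d).$$

*Proof.* Let $D$ be the diagonal matrix of trace zero whose first $\lfloor r/2\rfloor$ diagonal entries are $1$ and whose other diagonal entries are equal. We first treat $P=m^2P_t$, where $P_t=I+tD$ and $|t|\le t_0$, for a small $t_0=t_0(\alpha)$. In this case
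$$M=m^2M_t,\qquad M_t=P_t+a(P_t)\circ Z/m .$$
The matrix $a(P_t)$ is constant on four blocks. Entrywise multiplication by it, or by its first two derivatives in $t$, therefore has norm at most $C$ for each of our three matrix norms.

Apply Lemma 2.2 to the map $Z\mapsto L_{M_t}$. By (3.2), each $b\in\mathfrak B$ satisfies $\|b\|\le Cd/m\le\sqrt d$. Also $\|Z\|\le2\sqrt d$ with high probability. On the convex set $\mathcal C=\{\|Z\|\le3\sqrt d\}$ we have $M_t\succeq I/2$, provided $x_0$ is large and $t_0$ is small. The lemma shows that the expectation in (3.3) changes by a factor $1+o(1)$, uniformly in $t$, if its indicator is removed or is replaced by $\mathbf 1_{\mathcal C}$. Taking $t=0$ proves (i).

Up to an additive constant and an error $o(1)$, the function $\log w$ thus equals
$$f(t)=-\tfrac12\log\det L_{P_t}+\log\mathbb E\big[e^{F_t}\mathbf 1_{\mathcal C}\big],\qquad F_t=\log\det L_{M_t}.$$
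On $\mathcal C$, the matrices $M_t-I$, $\partial_tM_t-D$ and $\partial_t^2M_t$ have spectral norm at most $C(t_0+1/x)$. Consequently,
$$\big|\partial_t^2F_t+\operatorname{tr}L_D^2\big|\le C(t_0+1/x)\,d^2 .$$
The same estimate holds for $\log\det L_{P_t}$.

By (3.2), the gradient of $\partial_tF_t$ with respect to $Z$ has norm at most $Cd^{3/2}/m$ on $\mathcal C$. Since $F_t$ is concave in $Z$, the Gaussian law reweighted by $e^{F_t}\mathbf 1_{\mathcal C}$ is strongly log-concave. The variance of $\partial_tF_t$ under this law is therefore at most $Cd^2/x^2$. Finally, $\operatorname{tr}L_D^2\ge cd^2$. For small $t_0$ and large $x_0$ we obtain
$$f''(t)\le-\tfrac12\operatorname{tr}L_D^2+C(t_0+1/x)\,d^2\le-cd^2 .$$
Permutation symmetry and $\operatorname{tr}D=0$ give $f'(0)=0$. Hence $f(t)\le f(0)-cd^2t^2$.

For a general $s$, replace the $\lfloor r/2\rfloor$ largest $p_i$ by their average, and do the same with the others. This produces $m^2P_t$ for some $t\ge\delta(s)/2$, and by Lemma 3.1 it does not decrease $\bar w$. Along this line, $\log\bar w$ is concave with a maximum at $t=0$. So we may further reduce $t$ to $t_0\delta(s)/2$. The last assertion of Lemma 3.1 and the bound on $f$ now give (ii). □

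**3.3. Subsets of the feasible region.** We also need a bound on the Wills functional of a part of $\Omega\subset(\mathbb R^{d\times r})^N$.

LEMMA 3.4. *Let $x\ge x_0$, let $d$ be large, and let $V$ be uniformly distributed on $\Omega$. Every nonempty $\mathcal S\subset\Omega$ satisfies*
$$W(m\mathcal S)\le(2w_m)^N\ \mathbb E\exp\big(-m^2\operatorname{dist}(V,\mathcal S)^2/128\big).$$

*Proof.* In each mode, write the Gaussian matrix in polar form as $G=VM$. The factor $V$ is uniform and independent of $M$. For $U\in\Omega_1$,
$$\begin{aligned}\langle G,U\rangle&=\operatorname{tr}M-\tfrac12\operatorname{tr}\big(M(U-V)^T(U-V)\big)\\&\le\operatorname{tr}M-\frac m{128}|U-V|^2+2\operatorname{tr}\Big(\frac m{64}I-M\Big)_+ .\end{aligned}$$
Put $\zeta=|(mI/2-M)_+|$, a 1-Lipschitz function of $M$. Comparing eigenvalues shows that $2m\operatorname{tr}(mI/64-M)_+\le\zeta^2/4$.

The law of $M$ reweighted by $e^{m\operatorname{tr}M}$ is the one in Proposition 3.3(i). It is strongly log-concave, and $\zeta=0$ with high probability under it. Thus $\mathbb Ee^{\zeta^2/4}\le2$ under this law. Since $\mathbb Ee^{m\operatorname{tr}M-rm^2/2}=w_m$ under the original law, multiplying over the modes proves the lemma. □

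## 4. An upper bound on the optimum.

The tensor problem and the matrix problem are linked by the following inequality.

LEMMA 4.1. *For $N\ge4$ and $U,V\in\Omega$,*
$$|\mathcal T_s(U)-\mathcal T_s(V)|^2\le\sum_n|(U^{(n)}-V^{(n)})S|^2 .$$

*Proof.* Let $Q^{(n)}=U^{(n)T}V^{(n)}$, $q_{in}=Q^{(n)}_{ii}$ and $b_{in}=(1-q_{in}^2)^{1/2}$. The rows and columns of $Q^{(n)}$ have norm at most one. Using $2|s_is_j|\le s_i^2+s_j^2$ and Hölder's inequality, we get
$$\langle\mathcal T_s(U),\mathcal T_s(V)\rangle=\sum_{i,j}s_is_j\prod_nQ^{(n)}_{ij}\ge\sum_is_i^2\Big(\prod_nq_{in}-\prod_nb_{in}\Big).$$
Fix $i$, and put $y=1-q_{i1}q_{i2}$ and $z=1-\prod_{n\ge3}q_{in}$. Over any set of at least two modes, $|\prod q_{in}|+\prod b_{in}\le1$. Hence $\prod_nb_{in}\le yz$, and
$$\prod_nq_{in}-\prod_nb_{in}\ge(1-y)(1-z)-yz=1-y-z\ge1-\sum_n(1-q_{in}).$$
This is the claim after expanding the squares. □

THEOREM 4.2. *Let $N\ge4$, and let $\mathcal A$ have independent standard Gaussian entries. With high probability, $\max E\le(\theta^2+o(1))rd$. For each fixed $x\ge x_0$, with high probability, every $U\in\Omega$ with $E(U)>0$ satisfies*
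$$\sqrt{\frac{E(U)}{rd}}\le\frac{\Phi(x)}x-\frac{cN}x\,\delta(\sigma(U))^2+o(1). \tag{4.1}$$

*Proof.* Lemma 4.1 and Theorem 2.1 give
$$W(\mathcal T_s(\Omega))\le w(s)^N. \tag{4.2}$$
The sphere $|s|^2=rm^2$ has a $d^{-N}$-net with $e^{O(d\log d)}$ points. Apply (2.1) with $t=d^{3/2}$ at each of them. With high probability, for all $s$ in the net and all $U$,
$$\langle s,\sigma(U)\rangle\le rm^2/2+N\log w(s)+d^{3/2}.$$
Choose the net point nearest to $m\sqrt r\,\sigma(U)/|\sigma(U)|$. Since $|\sigma(U)|\le|\mathcal A|\le2d^{N/2}$ with high probability, the left side is $m\sqrt{rE(U)}+o(1)$. Also $\delta(s)=\delta(\sigma(U))+o(1)$. Proposition 3.3(ii) now gives (4.1).

For arbitrary $x>0$, Lemma 3.1 still gives $\log w(s)\le\log w_m+O(d)$. So (4.1) holds without its negative term, and optimizing over $x$ proves the first assertion. □

## 5. Attainment of the upper bound.

In this section $N$ is sufficiently large in terms of $\alpha$, and $x\in[x_*,x_*+1]$. By Lemma 3.2,
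$$\Big|\frac{m^2}{\beta\,dN\log N}-1\Big|\le\varepsilon,\qquad\sqrt{Nd}\le\varepsilon m . \tag{5.1}$$

**5.1. First and second order conditions.** Let $U_0=(I_{d\times r},\dots,I_{d\times r})$ and $\mathcal I=\mathcal T(U_0)$. The differential of $\mathcal T$ at $U_0$ sends a tangent vector $X=(X^{(n)})$ to
$$\sum_{i,n}e_i\otimes\cdots\otimes X^{(n)}e_i\otimes\cdots\otimes e_i .$$
The summands are orthogonal. By orthogonal invariance, $\mathcal T$ is therefore an isometric immersion of $\Omega$.

The point $U_0$ is critical for $H$ exactly when $\mathcal A$ lies in the normal space $\mathcal N$ of this immersion at $U_0$. A tensor in $\mathcal N$ has three orthogonal components.

* The first consists of the diagonal entries $a_1,\dots,a_r$.
* The second consists of symmetric $r\times r$ matrices $B^{(1)},\dots,B^{(N)}$ with zero diagonals. Here $B^{(n)}_{ji}$, for $j\ne i$, is the entry with index $j$ in mode $n$ and index $i$ in all other modes. The entries of this form with $i\le r<j$ vanish.
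* The third is $\Pi\mathcal A$, where $\Pi$ sets to zero every entry with at least $N-1$ indices equal to the same $i\le r$.

For $i\le r$ and $z=(z^{(1)},\dots,z^{(N)})$ with $z^{(n)}\perp e_i$, let $f_{i,l}(z)$ be the part of degree $l$ of
$$\Big\langle\Pi\mathcal A,\ \bigotimes_n(e_i+z^{(n)})\Big\rangle .$$
Only degrees $2\le l\le N$ occur. The negative Hessian $K_{\mathcal A}$ of $H$ at $U_0$ is given by
$$\langle X,K_{\mathcal A}X\rangle=\sum_n\big\langle X^{(n)},L_{\operatorname{diag}(a)+B^{(n)}}X^{(n)}\big\rangle-2\sum_if_{i,2}(X^{(1)}e_i,\dots,X^{(N)}e_i). \tag{5.2}$$
It is linear in $\mathcal A$, and $K_{\mathcal I}=I$.

Let $\gamma$ be the standard Gaussian law on $\mathcal N$, and set
$$d\nu=v^N|\det K_{\mathcal A}|\,d\gamma .$$
The map $(U,\mathcal A)\mapsto\mathcal A$ on the normal bundle has Jacobian $|\det K_{\mathcal A}|$ over $U_0$. By the area formula, for a nonnegative measurable function $F(U,\mathcal A)$ invariant under $O(d)^N$ and a standard Gaussian tensor $\mathcal A$,
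$$\mathbb E\sum_{U\text{ critical}}F(U,\mathcal A)=\int_{\mathcal N}F(U_0,\mathcal A)\,d\nu . \tag{5.3}$$
Let $\nu_m$ be the probability measure proportional to $e^{mH(U_0)}\nu$.

LEMMA 5.1. *We have*
$$\int e^{mH(U_0)}\,d\nu=\exp\big(rd\,\Phi(x)+o(d^2)\big). \tag{5.4}$$
*Up to $o(1)$ in total variation, $\nu_m$ is the law of $m\mathcal I+g+b$, where $g$ has law $\gamma$ and $|\Pi b|\le\sqrt d$. With high probability under $\nu_m$, for all $i,n,l,z$,*
$$|a_i-m|\le\varepsilon m,\qquad\|B^{(n)}\|\le3\sqrt d,\qquad|f_{i,l}(z)|\le Cl\sqrt{Nd}\,|z|^l. \tag{5.5}$$

*Proof.* Translating by $m\mathcal I$ turns the integral into $e^{rm^2/2}v^N\,\mathbb E|\det(mI+K_g)|$. We apply Lemma 2.2 to $g\mapsto I+K_g/m$.

By (3.2) and (5.2), a unit diagonal entry contributes at most $Nd$ to the nuclear norm of $K$. A single matrix $B^{(n)}$ contributes at most $d\|B^{(n)}\|_*$. The third component gives an operator of Frobenius norm at most $C|\Pi\mathcal A|$ on a space of dimension at most $Nd^2$. By duality, the three components of any $b\in\mathfrak B$ satisfy
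$$|a_i(b)|\le\frac{CNd}m\le\varepsilon m,\qquad\|B^{(n)}(b)\|\le\frac{Cd}m\le\sqrt d,\qquad|\Pi b|\le\frac{C\sqrt N\,d}m\le\sqrt d .$$

With high probability, the diagonal entries of $g$ are $o(\sqrt d)$ and $\|B^{(n)}(g)\|\le2\sqrt d$. The degree-$l$ part of $\bigotimes_n(e_i+z^{(n)})$ is a coordinate projection of $z^{\otimes l}$. On the unit ball it has norm at most one and is $l$-Lipschitz. So (2.2) and homogeneity give the bound on $f_{i,l}$.

Thus, with high probability, (5.5) holds for $m\mathcal I+g+b$ simultaneously for all $b\in\mathfrak B$. By (5.2) this implies $\|K_{g+b}\|\le\varepsilon m$. Lemma 2.2 therefore applies. It proves the claims about $\nu_m$, and it allows us to drop the absolute value from the determinant at the cost of a factor $1+o(1)$.

The signed expectation is intrinsic to $\Omega$. Indeed, for a centered Gaussian symmetric matrix $K$, Wick's formula shows that $\mathbb E\det(mI+K)$ depends only on the numbers $\mathbb E(K_{ik}K_{jl}-K_{il}K_{jk})$. When $K$ is the second fundamental form in a standard Gaussian normal direction, the Gauss equation identifies these numbers with the curvature tensor. This is Weyl's argument [23]; see also [1, Chapter 12]. Apply it to the two isometric immersions $U\mapsto\mathcal T(U)$ and $U\mapsto U$ of $\Omega$. We obtain
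$$\mathbb E\det(mI+K_g)=\big(\mathbb E\det(mI+L_Z)\big)^N .$$
Proposition 3.3(i) now gives (5.4). □

**5.2. Uniform bounds away from the critical point.** Set $\Lambda=40\log N$. For $U\in\Omega$ and $i,j\le r$, define
$$\lambda_{ji}=\sum_n\big(1-(U^{(n)}_{ji})^2\big).$$
Call the pair $(j,i)$ *close* if $\lambda_{ji}\le\Lambda$. Rows and columns of each $U^{(n)}$ have norm at most one, and $2\Lambda<N$. Hence two close pairs cannot share a row or a column. Let $k=k(U)$ be the number of close pairs. Let $\tau_j$ be the $j$-th diagonal entry of $\mathcal T(U)$, and put
$$\varphi(U)^2=\sum_{n}\sum_{j\le d}\sum_{i\le r}\big(|U^{(n)}_{ji}|-d^{-1/4}\big)_+^2 .$$

LEMMA 5.2. *With high probability under $\nu_m$, both of the following hold.*

(i) *For every $R\subset\{1,\dots,d\}$ and all unit vectors $u^{(n)}$ with $\sum_n\sum_{j\notin R}(u_j^{(n)})^2\le\Lambda^2$,*
$$|\langle\Pi\mathcal A,u^{(1)}\otimes\cdots\otimes u^{(N)}\rangle|\le\sqrt{|R|\,N\log N}+\varepsilon m .$$

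(ii) *Uniformly in $U\in\Omega$,*
$$\langle\Pi\mathcal A,\mathcal T(U)\rangle\le r\sqrt d\,\frac{\Phi(x)}x-\frac m2\sum_{j\le r}\tau_j^2-(1-\varepsilon)\frac{mk}{2\beta}\Big(1-\frac k{2d}\Big)-\frac{\sqrt d}{N^3}\,\varphi(U)^2+o(d^{3/2}).$$

*Proof.* By Lemma 5.1 we may replace $\Pi\mathcal A$ by $\Pi g$. The error is at most $\sqrt d$ in (i) and at most $d$ in (ii).

(i) Cover separately the coordinates in $R$ and those outside $R$. The admissible tuples are then covered by
$$n_R\le(1+4\sqrt N)^{N|R|}(1+4\Lambda)^{Nd}$$
balls of radius one in $\mathbb R^{Nd}$. The outer product is 1-Lipschitz on tuples of unit vectors. By (2.2), the supremum is at most $\sqrt{Nd}+\sqrt{2\log n_R+4d}$, except with probability $e^{-2d}$. We have $2\log n_R\le|R|N\log N+CNd\log\Lambda$. A union bound over the $2^d$ sets $R$ proves (i).

(ii) Partition $\Omega$ according to the set of close pairs, the signs of the entries at these pairs, and the integer $\lfloor\varphi\rfloor$. There are $e^{O(d\log d)}$ classes $\mathcal S$. The map $\Pi\mathcal T$ is 1-Lipschitz, and $|\Pi\mathcal T(U)|^2\le r-\sum_{j\le r}\tau_j^2$. Apply (2.1) with $t=d^{3/2}$ to each set $m\Pi\mathcal T(\mathcal S)$, and then use Theorem 2.1 and Lemma 3.4. With high probability, for every class and every $U$ in it,
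$$\langle\Pi g,\mathcal T(U)\rangle\le r\sqrt d\,\frac{\Phi(x)}x-\frac m2\sum_{j\le r}\tau_j^2+\frac{\log\pi(\mathcal S)}m+o(d^{3/2}), \tag{5.6}$$
where $\pi(\mathcal S)=\mathbb E\exp(-m^2\operatorname{dist}(V,\mathcal S)^2/128)$. We estimate $\pi(\mathcal S)$ in two ways.

First, $\varphi$ is 1-Lipschitz and is unchanged by sign changes of columns. Since $(|u|-d^{-1/4})_+^2\le du^6$, we have $\mathbb E\varphi(V)^2\le15N$. Concentration on $SO(d)^N$ [14, Chapter 5] gives
$$\mathbb P\big(\varphi(V)\ge\mathbb E\varphi(V)+t\big)\le e^{-cdt^2},$$
with $c$ independent of $N$. Also $\operatorname{dist}(V,\mathcal S)\ge\lfloor\varphi(U)\rfloor-\varphi(V)$. Splitting according to whether $\varphi(V)$ exceeds $\lfloor\varphi(U)\rfloor/2$, we get
$$\log\pi(\mathcal S)\le-c\,d\,\varphi(U)^2+O(d). \tag{5.7}$$

Second, let
$$\rho(V)^2=\sum_n\sum_{(j,i)\text{ close}}|v_i^{(n)}\mp e_j|^2,$$
with the pairs and signs of the class $\mathcal S$. On $\mathcal S$ we have $\rho^2\le2\Lambda k$. Hence $\operatorname{dist}(V,\mathcal S)^2\ge\rho(V)^2/2-2\Lambda k$. With $\kappa=dN/\Lambda\le m^2/128$, this gives
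$$\pi(\mathcal S)\le e^{2dNk}\ \mathbb E\prod_n\prod_{(j,i)\text{ close}}e^{-\kappa(1\mp V^{(n)}_{ji})}.$$

In each mode, expose the $k$ relevant columns in turn. The $l$-th is uniform on the unit sphere of a subspace of dimension $q=d-l+1$. Its conditional factor is at most $\mathbb Ee^{-\kappa(1-y_1)}$, where $y$ is uniform on the unit sphere of $\mathbb R^q$. For $q\ge3$ this is at most
$$\sqrt q\int_0^\infty(2t)^{(q-3)/2}e^{-\kappa t}\,dt\le d^{O(1)}(\Lambda/N)^{q/2}.$$
The final bound is trivially valid for $q\le2$ as well. The dimensions $q$ add up to at least $kd-k^2/2$, so
$$\log\pi(\mathcal S)\le2dNk-\frac{dNk}2\Big(1-\frac k{2d}\Big)\log\frac N\Lambda+O(d\log d). \tag{5.8}$$

Average (5.7) and (5.8) with weights $1/N$ and $1-1/N$, and insert the result in (5.6). In view of (5.1) and $c/(Nx)\ge N^{-3}$, this proves (ii). □

**5.3. Global optimality.** We can now compare $U_0$ with every other feasible point.

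PROPOSITION 5.3. *Let $x_*<x\le x_*+1$. With high probability under $\nu_m$, the maximizers of $H$ on $\Omega$ are exactly the points of the orbit $\Gamma U_0$.*

*Proof.* We begin with the value at $U_0$. Apply (5.4) at $x$ and at $x_*$. For fixed $y$, Markov's inequality gives
$$\nu_m\big(H(U_0)\le yr\sqrt d\big)\le\exp\Big(rd\big[(x-x_*)y-\Phi(x)+\Phi(x_*)+o(1)\big]\Big).$$
Since $\Phi(x)/x>\Phi(x_*)/x_*$, the bracket is negative for some $y>\Phi(x)/x$. Thus there is a fixed $\eta>0$ such that, with high probability,
$$H(U_0)\ge r\sqrt d\,\big(\Phi(x)/x+\eta\big). \tag{5.9}$$
Assume from now on that (5.5), (5.9) and the conclusions of Lemma 5.2 hold.

Pad each $B^{(n)}$ with zeros to size $r\times d$. Then
$$\sigma_i(U)=\sum_{j\le r}(h_{ji}+h'_{ji})+\langle\Pi\mathcal A,\mathcal U_i\rangle,$$
where
$$h_{ji}=a_j\prod_nU^{(n)}_{ji},\qquad h'_{ji}=\sum_n(B^{(n)}U^{(n)})_{ji}\prod_{n'\ne n}U^{(n')}_{ji}.$$
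The matrices $B^{(n)}$ have zero diagonals, so $\sum_n|(B^{(n)}U^{(n)})_{ji}|\le3\sqrt{dN\lambda_{ji}}$. It follows that
$$|h_{ji}|\le a_je^{-\lambda_{ji}/2},\qquad|h'_{ji}|\le3\sqrt{dN\lambda_{ji}}\;e^{(1-\lambda_{ji})/2}\le\varepsilon m. \tag{5.10}$$

Put $t_{ji}=\frac1N\sum_n(U^{(n)}_{ji})^2$. If $(j,i)$ is not close, then $t_{ji}\le1-\Lambda/N$. By the arithmetic–geometric mean inequality, any product of $N-1$ of the numbers $|U^{(n)}_{ji}|$ is then at most $2t_{ji}^{(N-1)/2}\le N^{-10}t_{ji}^2$. Hence
$$|h_{ji}|+|h'_{ji}|\le N^{-8}\sqrt d\;t_{ji}^2\qquad\text{if $(j,i)$ is not close.} \tag{5.11}$$

*Case 1: $k\le3r/4$.* Separating the entries of modulus less than $2d^{-1/4}$ from the others gives
$$\sum_{j,i}t_{ji}^2\le\frac1N\sum_{n,j,i}(U^{(n)}_{ji})^4\le4\varphi(U)^2+4\sqrt d .$$
So the terms in (5.11) are absorbed by the $\varphi^2$ term and the error term in Lemma 5.2(ii). Each of the $k$ rows $j$ that contain a close pair satisfies
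$$\sum_ih_{ji}-\frac m2\tau_j^2=a_j\tau_j-\frac m2\tau_j^2\le(1+\varepsilon)\frac m2 .$$
Using (5.10) for the terms $h'_{ji}$ at close pairs, we obtain
$$H(U)\le r\sqrt d\,\frac{\Phi(x)}x+\frac{mk}2\Big(1+\varepsilon-\frac{1-k/(2d)}\beta\Big)+o(d^{3/2}).$$
Here $1-k/(2d)\ge\beta+\alpha/8-o(1)$, so the middle term is nonpositive for large $N$. By (5.9), $H(U)<H(U_0)$.

*Case 2: $k>3r/4$.* After applying an element of $\Gamma$, the close pairs are $(i,i)$ for $i$ in a set $I$, and $U^{(n)}_{ii}\ge0$ for $n\ge2$. Define
$$I_0=\{i\in I:\lambda_{ii}\le1/4,\ U^{(1)}_{ii}>0\},\qquad\Delta=\sum_{i\in I_0}\lambda_{ii}+r-|I_0| .$$
Then $\Delta=0$ only if $U=U_0$. We estimate three groups of columns.

Let $i\in I_0$. The tensor $\mathcal U_i$ is a multiple, by a factor in $(0,1]$, of $\bigotimes_n(e_i+z^{(n)})$ with $|z|^2\le4\lambda_{ii}/3\le1/3$. Summing the last bound in (5.5) over $l$ gives $|\langle\Pi\mathcal A,\mathcal U_i\rangle|\le\varepsilon m\lambda_{ii}$. Moreover, $h_{ii}\le a_i-m\lambda_{ii}/3$ and $\sum_{j\ne i}t_{ji}\le\lambda_{ii}/N$. By (5.11),
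$$\sigma_i(U)\le a_i-m\lambda_{ii}/4+h'_{ii}. \tag{5.12}$$

Let $i\in I\setminus I_0$. Then $h_{ii}\le e^{-1/8}a_i$. By (5.10), (5.11) and Lemma 5.2(i) with $R=\{i\}$, the other terms total at most $\varepsilon m$. Therefore
$$\sigma_i(U)\le a_i-cm. \tag{5.13}$$

Let $i\notin I$, and take $R=\{1,\dots,d\}\setminus I$. Since $|R|\le(\beta-\alpha/4+o(1))d$, the bound in Lemma 5.2(i) is at most $(1-c)m$. Hence (5.13) holds whenever $\sum_n\sum_{j\in I}(U^{(n)}_{ji})^2\le\Lambda^2$. Now
$$\sum_{i\notin I}\sum_n\sum_{j\in I}(U^{(n)}_{ji})^2\le\sum_{j\in I}\lambda_{jj}\le\Lambda\Delta,$$
so at most $\Delta/\Lambda$ columns fail this condition. Each of them has $\sigma_i(U)\le Cm$, by Lemma 5.2(i) with $R=\{1,\dots,d\}$. Their total excess over (5.13) is at most $\varepsilon m\Delta$.

It remains to sum the terms $h'_{ii}$ in (5.12). Let $Y^{(n)}$ consist of the columns of $U^{(n)}-I_{d\times r}$ indexed by $I_0$. Then $\sum_n|Y^{(n)}|^2\le2\Delta$. By orthonormality, the square submatrix with rows in $I_0$ has symmetric part $-\frac12Y^{(n)T}Y^{(n)}$. Since $B^{(n)}$ is symmetric with zero diagonal, separating these rows from the others gives
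$$\Big|\sum_{i\in I_0}(B^{(n)}U^{(n)})_{ii}\Big|\le\|B^{(n)}\|\Big(\tfrac12|Y^{(n)}|^2+\sqrt{r-|I_0|}\;|Y^{(n)}|\Big).$$
The sum over $n$ is at most $C\sqrt{Nd}\,\Delta$. Each product in $h'_{ii}$ differs from $1$ by at most $\lambda_{ii}$, which causes a total error of at most $C\sqrt{Nd}\,\Delta$. Thus $\sum_{i\in I_0}h'_{ii}\le\varepsilon m\Delta$.

Adding all the columns gives $H(U)\le H(U_0)-cm\Delta$, which completes the proof. □

**5.4. The maximal trace.** We return to the standard Gaussian law on the whole tensor space.

PROPOSITION 5.4. *The random variable $Y=\max H/(r\sqrt d)$ converges to $\theta$ in probability.*

*Proof.* We have $H\le\sqrt{rE}$, so Theorem 4.2 gives the upper bound.

Apply (5.3) to $e^{mH(U)}$ times the indicator that $\Gamma U$ is the set of maximizers of $H$. The sum on the left side is at most $|\Gamma|e^{m\max H}$. By Proposition 5.3 and (5.4), the right side is $\exp(rd\,\Phi(x)+o(d^2))$. Together with the reverse inequality from (4.2), this yields
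$$\mathbb Ee^{rdxY}=\exp\big(rd\,\Phi(x)+o(d^2)\big),\qquad x_*<x\le x_*+1. \tag{5.14}$$

The variable $Y$ is an $(rd)^{-1/2}$-Lipschitz function of $\mathcal A$, so it concentrates around its mean. Suppose that $\mathbb EY\le\theta-2\eta$ along a subsequence, for some $\eta>0$. Then $\mathbb P(Y>\theta-\eta)\le e^{-rd\eta^2/2}$. For $x_*<x<x'\le x_*+1$, Hölder's inequality gives
$$\mathbb Ee^{rdxY}\le e^{rdx(\theta-\eta)}+\big(\mathbb Ee^{rdx'Y}\big)^{x/x'}e^{-rd(1-x/x')\eta^2/2}.$$
The first term is negligible compared with (5.14), because $\Phi(x)\ge x\theta$. Consequently,
$$\frac{\Phi(x')}{x'}-\frac{\Phi(x)}x\ge\frac{\eta^2}2\Big(\frac1x-\frac1{x'}\Big).$$
Thus $\Phi(x)/x$ has a positive right derivative at $x_*$. Since $\psi$ is concave in $x^2$, the left derivative is at least as large. This contradicts the minimality of $x_*$. □

## 6. The limit law of the singular values.

The upper and lower bounds combine to give the main result.

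THEOREM 6.1. *For every $\alpha\in(0,1]$ there is $N_0(\alpha)$ with the following property. Fix $N\ge N_0(\alpha)$, let $\mathcal A\in(\mathbb R^d)^{\otimes N}$ have independent standard Gaussian entries, and let $d\to\infty$ with $r\le d$ and $r/d\to\alpha$. Define $\theta=\theta(N,\alpha)$ by* (3.1). *Then, in probability,*
$$\frac{\max E}{rd}\to\theta^2,\qquad\frac{\max H}{r\sqrt d}\to\theta .$$
*If $U=U(\mathcal A)$ is a maximizer of $E$, or more generally if $E(U)/\max E\to1$ in probability, then*
$$\frac1r\sum_{i=1}^r\Big(\frac{|\sigma_i(U)|}{\sqrt d}-\theta\Big)^2\to0\quad\text{in probability.} \tag{6.1}$$
*As $N\to\infty$, we have $\theta^2\sim(1-\alpha/2)N\log N$.*

*Proof.* The first two limits follow from Theorem 4.2, Proposition 5.4 and the inequality $E\ge H^2/r$.

For $U$ as in the statement, put $\bar\sigma^2=E(U)/r$. Then $\bar\sigma/\sqrt d\to\theta$. Inequality (4.1) with $x=x_*$ forces $\delta(\sigma(U))\to0$. Since $(|\sigma_i|-\bar\sigma)^2\le|\sigma_i^2-\bar\sigma^2|$, we obtain (6.1). The last assertion is part of Lemma 3.2. □

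For a matrix, the optimal approximations of all ranks are truncations of a single expansion. The theorem measures how far Gaussian tensors of high order are from this property.

COROLLARY 6.2. *Fix $0<\alpha<\alpha'\le1$, and fix $N$ sufficiently large in terms of $\alpha$ and $\alpha'$. Let $\mathcal A$ be as in Theorem 6.1, and let $r,r'\le d$ satisfy $r/d\to\alpha$ and $r'/d\to\alpha'$. With high probability, the following hold.*

(i) *Optimal orthogonal approximations of ranks $r$ and $r'$ have only $o(d)$ terms in common.*

(ii) *Any $r$ terms of an optimal rank-$r'$ approximation attain the fraction*
$$\theta(N,\alpha')^2/\theta(N,\alpha)^2+o(1)$$
*of the optimal value of $E$ at rank $r$. The limiting fraction is less than one, and it tends to $(2-\alpha')/(2-\alpha)$ as $N\to\infty$.*

*Proof.* By the last assertion of Theorem 6.1, $\theta(N,\alpha')<\theta(N,\alpha)$ for large $N$. A term common to both approximations has the same weight in both. By (6.1), only $o(d)$ terms can have this property. Part (ii) follows from (6.1) at rank $r'$ and the limit of $\max E$ at rank $r$. □

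## 7. Concluding remarks.

For Gaussian tensors of sufficiently high order, we have determined the optimal orthogonal approximation value at each proportional rank, together with the limiting distribution of the weights. The case $r=d$ describes the maximally diagonal core. Its diagonal carries a fraction $(\theta^2+o(1))d^{2-N}$ of the squared norm, and almost all diagonal entries have asymptotically the same modulus.

The point mass also shows that the weights should be interpreted differently from matrix singular values. Even for pure noise, their common level depends on the number of terms requested. A weight that is typical at one rank would be unusually large at a higher rank.

Several questions remain open. The upper bound holds for all $N\ge4$, but the strict concavity estimate and the proof of global optimality use the size of $N$. We do not know whether (6.1) holds for every $N\ge3$, or whether $N_0$ can be chosen independently of $\alpha$. Finally, our argument locates the optimal value without constructing an optimizer. It gives an exact benchmark for methods such as the LROAT algorithm of [5], but it does not decide whether an efficient method can reach that value.
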